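# The Correlation That Continuous Solvers Cannot Remove in General-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret minimizers converge to coarse-correlated equilibria (CCEs), and a CCE with zero total correlation is a Nash equilibrium. It is therefore natural to train a differentiable regret minimizer to decorrelate its play. We determine how far this can go in the worst case. Consider any map from $n$-player games with $m$ actions to $\epsilon$-CCEs that is continuous in the payoffs. It may see the whole game and use unlimited computation. Fix $n$, let $m\to\infty$, and let $\epsilon\to0$ at most polynomially fast. For $n\ge3$, the least worst-case total correlation of such a map is $(n-1+o(1))\log\log m$. For two players it is $(1+o(1))\log\min\{\log m,1/\epsilon\}$. With three or more players, continuous algorithms also need $\Omega(\log m)$ iterations to reach constant accuracy, matching Hedge. The lower bounds use no complexity assumption. They combine a Borsuk–Ulam argument with an entropy inequality for sums in $\mathbb F_2^N$.

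## 1 Introduction

Every finite game has a Nash equilibrium, but finding one is computationally hard (Daskalakis et al., 2009). Regret minimization gives an efficient substitute. Its average play approaches the set of CCEs, in which no fixed deviation is profitable but the players' actions may be dependent. The amount of dependence can be measured by total correlation (Watanabe, 1960).

Sychrovský et al. (2025) turn this measure into a training objective. They unroll a regret minimizer containing a neural network, differentiate the total correlation of its average play, and train on a family of games. On their benchmarks, this yields much better approximations of Nash equilibria than standard regret minimizers do.

Each game on its own admits zero correlation. However, a differentiable algorithm cannot choose its answers game by game, because its output must move continuously with the payoffs. This raises a question about the objective itself: *how much correlation does continuity force?*

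In this work, we answer the question with the exact leading constant, for every fixed number of players. The forced correlation grows without bound, whatever the network size, the horizon, or the training procedure.

### 1.1 Related Work

The closest line of work studies *sparse* CCEs, which are mixtures of few product distributions. Foster et al. (2023), Anagnostides et al. (2024a), and Peng and Rubinstein (2024) show that these are hard to compute in Markov and extensive-form games. Anagnostides et al. (2024b) treat normal-form games under a welfare constraint.

Chen et al. (2026) prove PPAD-hardness of constant sparsity in three-player normal-form games at inverse-polynomial accuracy. For two players, they compute $\epsilon$-CCEs of sparsity $O(1/\epsilon)$. They leave constant sparsity open for three players at constant accuracy, and for two players at high accuracy. We rule out both for continuous algorithms. This does not settle the polynomial-time questions, since efficient algorithms can be discontinuous. Note also that a lower bound on total correlation implies one on sparsity, but not conversely.

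Topological obstacles to selecting Nash equilibria are classical. See Kohlberg and Mertens (1986), Basu et al. (2011) on homological selections, and Milionis et al. (2023) on game dynamics. Topological lower bounds for algorithms go back to Smale (1987). Approximate CCEs, in contrast, form convex sets and can be selected continuously. Our question is what such a selection costs.

Our proofs borrow three ideas:

- The Euler class argument is a parametrized form of the Borsuk–Ulam theorem for elementary abelian groups (Özaydin, 1987; Fadell and Husseini, 1988).
- The entropy argument is inspired by the principle that a distribution nearly preserved by addition resembles a subspace (Gowers et al., 2025). We need only an elementary statement, which we prove.
- The upper bounds use the duality of Hart and Schmeidler (1989) and Papadimitriou and Roughgarden (2008). One of them uses maximum-entropy cuts, as in totally corrective boosting (Warmuth et al., 2006).

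### 1.2 Main Contribution

We determine, to leading order, the least worst-case total correlation of a continuous solver (Theorem 1). With three or more players and slowly vanishing $\epsilon$, Hedge already attains it. No continuous meta-learned algorithm can then improve on Hedge by a constant factor in the worst case. At higher accuracy, we construct a solver that attains the same value. Two-player games behave differently, since their correlation at fixed accuracy is bounded independently of the number of actions.

We also prove an optimal $\Omega(\log m)$ lower bound on the number of iterations at constant accuracy (Theorem 2). It holds even when the players know the game and coordinate freely.

## 2 Preliminaries

We first fix notation for games and correlation, and then define continuous solvers. Logarithms are natural unless a base is shown.

### 2.1 Games

A **game** $G$ has $n\ge2$ players, $m\ge2$ actions per player, and utilities $u_i:[m]^n\to[0,1]$. These games form a compact cube $\mathcal G$. A **joint strategy** is a distribution $\delta\in\Delta([m]^n)$, with marginals $\delta_i$. We identify a strategy profile with its product distribution. The **regrets** of $\delta$ are
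$$r_{i,b}(\delta)=u_i(b,\delta_{-i})-u_i(\delta),\qquad i\in[n],\ b\in[m].$$
We call $\delta$ an **$\epsilon$-CCE** if all its regrets are at most $\epsilon$.

The **total correlation** of $\delta$ is
$$\mathbb I(\delta)=D_{\rm KL}(\delta\,\|\,\delta_1\otimes\dots\otimes\delta_n).$$
In a one-shot game, the terminal states are the action profiles, so this is the quantity penalized by Sychrovský et al. (2025).

By data processing, $\mathbb I$ cannot increase when the players pass their actions through independent random channels. Likewise, if an event has probability $p$ under $\delta$ and at most $p_0$ under the product of its marginals, then
$$\mathbb I(\delta)\ge p\log(1/p_0)-\log2. \tag{1}$$
For a mixture of $T$ joint strategies,
$$\mathbb I\Big(\sum_t\alpha_t\delta^t\Big)\le\sum_t\alpha_t\,\mathbb I(\delta^t)+(n-1)\log T. \tag{2}$$
To see this, draw $t\sim\alpha$ and $a\sim\delta^t$. The left side minus the first term on the right equals $\sum_iI(a_i;t)-I(a;t)$, where $I$ is mutual information. Now use $I(a_1;t)\le I(a;t)$.

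### 2.2 Continuous Solvers

**Definition 1.** An **$\epsilon$-solver** is a continuous map $\Phi:\mathcal G\to\Delta([m]^n)$ such that $\Phi(G)$ is an $\epsilon$-CCE of $G$ for every $G$. We write
$$\mathcal C_n(m,\epsilon)=\inf_{\Phi}\ \sup_{G\in\mathcal G}\ \mathbb I(\Phi(G)),$$
where the infimum is over all $\epsilon$-solvers.

### 2.3 Connection Between Solvers and Regret Minimization

Suppose a deterministic learning rule has continuous updates and guarantees regret at most $\epsilon T$ after $T$ iterations. Its average play is then an $\epsilon$-solver, and by (2) its correlation is at most $(n-1)\log T$. For Hedge, $T=O(\epsilon^{-2}\log m)$ suffices (Cesa-Bianchi and Lugosi, 2006). Hence
$$\mathcal C_n(m,\epsilon)\le(n-1)\big(\log\log m+2\log(1/\epsilon)+O(1)\big). \tag{3}$$

The algorithm NPCFR$^+$ of Sychrovský et al. (2025) is continuous when its network has a sigmoid output, as in their normal-form experiments. It normalizes the positive part of $\mathbf R+\alpha(\mathbf r+\boldsymbol\pi)$, where $\mathbf R\ge0$, $\alpha>0$, and the network output $\boldsymbol\pi$ is positive. The instantaneous regret $\mathbf r$ always has a nonnegative entry, so the normalizer never vanishes.

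Plain regret matching can be discontinuous where its normalizer vanishes. Our results cover it once any positive constant is added to each entry before normalizing.

## 3 The Cost of Continuity

We state our results first for total correlation, and then for the number of iterations.

### 3.1 Total Correlation

Let
$$L=\begin{cases}\min\{\log m,\ 1/\epsilon\}&\text{if }n=2,\\ \log m&\text{if }n\ge3.\end{cases}$$

**Theorem 1.** *For every $n\ge2$ there are constants $c$ and $L_0$ such that, whenever $L\ge L_0$ and $m^{-\log m}\le\epsilon\le1$,*
$$(n-1-c\epsilon)\log L-c\log\log L\ \le\ \mathcal C_n(m,\epsilon)\ \le\ (n-1)\log L+c\log\log L.$$
*The lower bound also holds for all smaller $\epsilon>0$.*

The proof is in Appendix A. For $n\ge3$, the theorem matches (3) to leading order when $\epsilon\to0$ and $1/\epsilon=(\log m)^{o(1)}$. At inverse-polynomial accuracy, (3) gives only $O(\log m)$, and the true value is exponentially smaller.

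### 3.2 Number of Iterations

The output of $T$ iterations is a mixture of $T$ product distributions, whichever averaging weights are used.

**Theorem 2.** *Let $n\ge3$ and $\epsilon<1/12$. Every $\epsilon$-solver has an output that is not a mixture of fewer than*
$$\Big(\frac1{12}-\epsilon\Big)\Big\lfloor\frac{\log_2m}{n+2}\Big\rfloor$$
*product distributions.*

The proof is in Appendix B. For two players, Theorem 1 and (2) give the lower bound $L/(\log L)^{O(1)}$. In large games, the sparsity $O(1/\epsilon)$ is therefore optimal for continuous algorithms up to logarithmic factors.

## 4 Hard Games

Both lower bounds use one explicit family of games, which does not depend on the solver. They hold even for solvers defined only on this family.

### 4.1 Biased Difference Games

Let $\Gamma=\mathbb F_2^N$, with standard basis $e_1,\dots,e_N$. Each player chooses $a_i=(a_{i,1},\dots,a_{i,N})\in\Gamma$. Write $a_{-i}+a_i$ for the tuple $(a_k+a_i)_{k\ne i}$.

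The parameters are biases $\eta\in[0,1]^N$ and tables $\kappa_i:\Gamma^{n-1}\to[0,1]$. Together they form a point $\omega$ of a cube $\Omega$. Reading bits as the numbers $0$ and $1$, set
$$u_i^\omega(a)=\tfrac12\Big(\kappa_i(a_{-i}+a_i)+1-\max_{j\le N}\eta_ja_{i,j}\Big). \tag{4}$$
The first term depends only on differences between actions. The last term charges a player for using biased coordinates. If $\eta_j=0$, adding $e_j$ to every player's action preserves all utilities.

### 4.2 Hiding the Labels

A solver sees the action labels, so it need not respect these symmetries. We therefore let the labels vary as well.

Put $D=2^{nN}(2^N-1)$, and let $X$ be the join of $D+1$ copies of the finite set $\Gamma$. A point $v\in X$ consists of a probability vector $(t_0,\dots,t_D)$ and an element $\gamma_k\in\Gamma$ for each $k$ with $t_k>0$. The group $\Gamma$ acts freely on $X$, where $v+\gamma$ is obtained by adding $\gamma$ to every $\gamma_k$.

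Suppose $m\ge2^{(n+2)N}$. Label $(D+1)2^N$ of each player's actions by pairs $(k,x)\in\{0,\dots,D\}\times\Gamma$. Given $v$, we **decode** the action $(k,x)$ as $x+\gamma_k$ with probability $t_k/\max_lt_l$, and otherwise as a uniform element of $\Gamma$. Unlabelled actions decode uniformly. Different players decode independently.

Decoding is continuous in $v$. Replacing $v$ by $v+\gamma$ translates the decoded distributions by $\gamma$. For every $v$, some action decodes to $0$ with certainty.

Let $G(v,\omega)\in\mathcal G$ be the game whose utilities are the expectations of (4) after decoding. The next proposition, proved in Appendix A.1, describes what this family forces a solver to do.

**Proposition 3.** *Let $\Phi$ be an $\epsilon$-solver, and let $s_1,\dots,s_N:\Delta(\Gamma^n)\to\mathbb R$ be continuous. There is a game $G(v,\omega)$ for which the decoded output $a\sim\delta$ of $\Phi$ has the following properties. Call a coordinate $j$* **heavy** *if $s_j(\delta)>0$.*

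*(a) For every $i$, the laws of $a_{-i}$ and $a_{-i}+a_i$ are within total variation distance $2\epsilon$.*

*(b) For every $i$, the probability that $a_{i,j}=1$ for some heavy $j$ is at most $2\epsilon$.*

*(c) If $s_j(\delta)<0$, then $\delta$ is invariant under adding $e_j$ to all actions.*

Decoding increases neither total correlation nor the number of product components. It therefore suffices to prove lower bounds for $\delta$.

### 4.3 The Source of Correlation

The intuition is as follows. If the players were independent and $\epsilon=0$, property (a) would give $a_1$, $a_2$, and $a_1+a_2$ the same law. That law would be uniform on a subspace. When a uniform element of a subspace is read from left to right, each bit is either fair or determined by the earlier bits. The positions of the fair bits depend only on the subspace.

We show that, when correlation is small, the players still agree on the position of the first fair bit in a typical block of coordinates. We choose the functions $s_j$ to spread this position over $N^{1-o(1)}$ values. Agreement of $n$ players on such a value costs about $(n-1)\log N$.

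## 5 Conclusion

We determined the worst-case correlation that continuity forces on an equilibrium solver. It is unbounded, so no continuous solver decorrelates play in all games. It is also exponentially smaller than the trivial bound $(n-1)\log m$, even at high accuracy.

**Future Work.** Our lower bounds concern the worst game in a family, whereas meta-learning minimizes an average. They do not rule out a small average loss, and it would be useful to bound that average in terms of the solver's Lipschitz constant. We also leave open the second-order term in Theorem 1, and the corresponding question for terminal distributions in general extensive-form games.

## A Proof of Theorem 1

We first prove Proposition 3. Next we prove an entropy inequality for sums and derive the lower bound. Finally, we construct solvers that match it. Implicit constants depend only on $n$.

### A.1 Forcing a Symmetric Output

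**Lemma 4.** *Let $p=2^{nN}$. Let $F:X\times\Omega\to\mathbb R^p$ and $\Psi:X\times\Omega\to\Omega$ be continuous, with $\Psi(v+\gamma,\omega)=\Psi(v,\omega)$ for all $\gamma$. Then some $(v,\omega)$ satisfies $\Psi(v,\omega)=\omega$ and $F(v+\gamma,\omega)=F(v,\omega)$ for all $\gamma\in\Gamma$.*

*Proof.* Cohomology has coefficients in $\mathbb F_2$. Let $W$ be the representation of $\Gamma$, by translation, on functions $\Gamma\to\mathbb R^p$ with sum zero. It is a direct sum of $p(2^N-1)=D$ nontrivial real characters. Let $\xi$ be the associated vector bundle over $X/\Gamma$, and let $e$ be its mod 2 Euler class.

The class $e$ is the pullback of a product of $D$ nonzero linear forms in $H^*(B\Gamma)=\mathbb F_2[x_1,\dots,x_N]$. This product is nonzero. The join $X$ is $(D-1)$-connected (Milnor, 1956), so the classifying map induces an injection $H^D(B\Gamma)\to H^D(X/\Gamma)$. Hence $e\ne0$.

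Let $\bar F(v,\omega)$ be the average of $F(v+\gamma,\omega)$ over $\gamma$. Define the equivariant map $\tilde F:X\times\Omega\to W$ by
$$\tilde F(v,\omega)(\gamma)=F(v+\gamma,\omega)-\bar F(v,\omega).$$
Let $\omega_0$ be the center of $\Omega$. For $t\in[0,1]$, consider the section
$$\sigma_t=\big(t\tilde F,\ \omega-t\Psi-(1-t)\omega_0\big)$$
of $\xi\oplus\mathbb R^{\dim\Omega}$ over $(X/\Gamma)\times\Omega$. We need to show that $\sigma_1$ has a zero.

Suppose it has none. For $t<1$, the point $t\Psi+(1-t)\omega_0$ is interior to $\Omega$. Thus no $\sigma_t$ vanishes on $(X/\Gamma)\times\partial\Omega$, and $\sigma_0$ and $\sigma_1$ have the same Euler class relative to that subspace. For $\sigma_1$, this class is zero. For $\sigma_0$, it is the cross product of $e$ with the generator of $H^{\dim\Omega}(\Omega,\partial\Omega)$, which is nonzero by the Künneth formula. This is a contradiction. ∎

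*Proof of Proposition 3.* Let $F(v,\omega)\in\Delta(\Gamma^n)$ be the decoded output of $\Phi$ on $G(v,\omega)$. It is continuous. For a distribution $\delta$, define a vector $S(\delta)$ with one entry for each coordinate of $\Omega$. Its entry for $\eta_j$ is $s_j(\delta)$. Its entry for $\kappa_i(z)$ is
$$\Pr_\delta(a_{-i}=z)-\Pr_\delta(a_{-i}+a_i=z).$$
Let $\Psi(v,\omega)$ be $\omega+S(\bar F(v,\omega))$, clipped coordinatewise to $[0,1]$.

Take $(v,\omega)$ from Lemma 4 and put $\delta=F(v,\omega)=\bar F(v,\omega)$. Since $\Psi(v,\omega)=\omega$, a coordinate of $\omega$ equals $1$ where $S(\delta)$ is positive, and $0$ where it is negative.

Let player $i$ deviate to an action that decodes to $0$. By (4), the CCE condition gives
$$\mathbb E\,\kappa_i(a_{-i})-\mathbb E\,\kappa_i(a_{-i}+a_i)+\mathbb E\max_j\eta_ja_{i,j}\le2\epsilon.$$
The difference of the first two terms is exactly the total variation distance in (a). The third term is at least the probability in (b). Both are nonnegative, so (a) and (b) follow.

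If $s_j(\delta)<0$, then $\eta_j=0$, so $G(v+e_j,\omega)$ and $G(v,\omega)$ are the same game. The solver returns the same output on both. Therefore $F(v+e_j,\omega)$ is the translate of $\delta$ by $e_j$. By Lemma 4 it also equals $\delta$, which proves (c). ∎

### A.2 Fair Bits of Nearly Independent Sums

Let $Q$ be a distribution on $\Gamma$ with full support. Define the **bias** of coordinate $j$ along $x$ by
$$\beta_j(x)=\mathbb E_{x'\sim Q}\big[(-1)^{x'_j}\ \big|\ x'_{<j}=x_{<j}\big].$$
Call $j$ **split** for a pair $(x,y)$ unless $|\beta_j(x)|$ and $|\beta_j(y)|$ are both at most $1/3$ or both at least $1/2$.

**Lemma 5.** *Let $x,y\in\Gamma$ be random, and let $z=x+y$. Suppose each of $(x,y)$, $(x,z)$, and $(y,z)$ has KL divergence at most $K$ from $Q\otimes Q$. Then the expected number of split coordinates for $(x,y)$ is at most $864K$.*

*Proof.* Any two of $x_{<j},y_{<j},z_{<j}$ determine the third. The chain rule therefore decomposes all three divergences with respect to the same past. Given that past, let $k_j$ be the largest of the three conditional divergences at coordinate $j$. Then $\sum_j\mathbb E\,k_j\le3K$.

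By Pinsker's inequality, each conditional pair law is within $\ell_1$ distance $d=\sqrt{2k_j}$ of its reference product. So the conditional mean of $(-1)^{z_j}=(-1)^{x_j}(-1)^{y_j}$ is within $d$ of both $\beta_j(z)$ and $\beta_j(x)\beta_j(y)$. This gives
$$|\beta_j(z)|\le|\beta_j(x)|\,|\beta_j(y)|+2d,$$
and the same holds for every permutation of $x,y,z$.

Let $\beta^+$ and $\beta^-$ be the largest and smallest of the three absolute biases. Placing the largest on the left yields $\beta^+(1-\beta^-)\le2d$. If $j$ is split, then $\beta^+>1/3$ and $\beta^-<1/2$. Hence $d>1/12$ and $k_j>1/288$. Summing over $j$ proves the claim. ∎

We also need a version that tolerates error in total variation.

**Lemma 6.** *Partition the coordinates into $B$ blocks. Suppose each of the three pair laws in Lemma 5 is within total variation distance $\tau$ of a law with divergence at most $K_0$ from $Q\otimes Q$. Then, for every $K>0$, an independent uniformly random block contains a split coordinate with probability at most*
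$$3\tau+\frac{3(K_0+1)}K+\frac{864(K+1)}B.$$

*Proof.* Write $P=Q\otimes Q$. If $D_{\rm KL}(\rho\|P)\le K_0$, then $\mathbb E_\rho(\log(\rho/P))^+\le K_0+1$. Markov's inequality gives $\sum(\rho-e^KP)^+\le(K_0+1)/K$. Moving $\rho$ by $\tau$ in total variation increases this sum by at most $\tau$.

Let $\mu$ be the law of $(x,y)$, and set
$$\mu'(x,y)=\min\big\{\mu(x,y),\ e^KP(x,y),\ e^KP(x,x+y),\ e^KP(y,x+y)\big\}.$$
The total mass $\zeta$ of $\mu'$ satisfies $1-\zeta\le3\tau+3(K_0+1)/K$. Lemma 5 applies to $\mu'/\zeta$ with bound $K+\log(1/\zeta)$. So the integral of the number of split coordinates against $\mu'$ is at most
$$864\,\zeta\big(K+\log(1/\zeta)\big)\le864(K+1).$$
Divide by $B$ and add the discarded mass $1-\zeta$. ∎

### A.3 The Lower Bound

Take $B=\lceil\log^3L\rceil$ consecutive blocks, each with $R=\lfloor L/((n+2)B)\rfloor$ coordinates, and put $N=BR$. Then $2^{(n+2)N}\le m$ and $\log R=\log L-O(\log\log L)$. If $n=2$, we also have $\epsilon N\le1/4$.

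**Choosing the functions $s_j$.** For $\delta\in\Delta(\Gamma^n)$, let
$$Q=(1-2^{-N})\,\frac1n\sum_i\delta_i+2^{-N}\,\mathrm{Unif}(\Gamma).$$
Then $Q\ge4^{-N}$ and $\delta_i\le2nQ$ pointwise. Fix a continuous $\phi:[0,1]\to[0,1]$ equal to $1$ on $[0,1/3]$ and to $0$ on $[1/2,1]$.

To **scan** $x$ in block $b$, visit the coordinates of the block in order. At coordinate $j$, stop with probability $\phi(|\beta_j(x)|)$, using a fresh coin. Let $\ell_b(x)$ be the stopping coordinate, or $\infty$ if there is none. For $j$ in block $b$, define
$$s_j(\delta)=\Pr_{x\sim Q}\big(\ell_b(x)=j\big)-2/R.$$
This is continuous in $\delta$ because $Q$ is bounded below.

Let $a\sim\delta$ be given by Proposition 3. We may assume $\mathbb I(\delta)\le(n-1)\log L$, since otherwise we are done.

**The stopping coordinate is spread out.** Every block contains a coordinate with stopping probability at most $1/R$, and hence with $s_j(\delta)<0$. For this coordinate, (c) shows that $Q$ is invariant under adding $e_j$, so $\beta_j\equiv0$. Thus every scan stops.

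If $j$ is not heavy, then for every player $i$,
$$\Pr\big(\ell_b(a_i)=j\big)\le4n/R. \tag{5}$$

The event $\ell_b(x)=j$ depends only on $x_{<j}$ and the coins, and it requires $|\beta_j(x)|<1/2$. Given this event, $x\sim Q$ has $x_j=1$ with probability at least $1/4$. By (b), a scan of $x\sim Q$ therefore stops at a heavy coordinate with probability at most $4(2\epsilon+2^{-N})$. Hence
$$\Pr\big(\ell_b(a_1)\text{ is heavy}\big)\le8n(2\epsilon+2^{-N}). \tag{6}$$

**The players agree on it.** For distinct players $i$ and $k$,
$$D_{\rm KL}\big(\mathrm{law}(a_i,a_k)\,\|\,Q\otimes Q\big)\le\mathbb I(\delta)+2\log(2n)=O(\log L). \tag{7}$$
Fix $i\ne1$. We verify the hypothesis of Lemma 6 for $(x,y)=(a_1,a_i)$, with $K_0=O(\log L)$ and $\tau=4\epsilon$. The pair $(x,y)$ itself is covered by (7).

*Case $n\ge3$.* Choose a third player $k$, and write $\approx$ for total variation distance at most $2\epsilon$. Applying (a) first to player $k$ and then to player $1$ gives
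$$(a_1,\ a_1+a_i)\approx(a_1+a_k,\ a_1+a_i)\approx(a_k,\ a_i).$$
Exchanging the roles of $1$ and $i$ shows that $(a_i,a_1+a_i)$ is within $4\epsilon$ of $(a_k,a_1)$. Both comparison pairs satisfy (7).

*Case $n=2$.* The pairs $(x,y)$ and $(x,x+y)$ have the same entropy. Their divergences from $Q\otimes Q$ therefore differ by
$$\mathbb E\log\frac1{Q(x+y)}-\mathbb E\log\frac1{Q(y)}.$$
The function $\log(1/Q)$ takes values in $[0,N\log4]$. By (a), the difference is at most $2\epsilon N\log4\le1$. The same argument applies to $(y,x+y)$.

Now apply Lemma 6 with $K=\log^2L$, and take a union bound over $i$. There is a fixed block $b$ which, with probability $1-O(\epsilon+1/\log L)$, contains no split coordinate for any pair $(a_1,a_i)$. In that case all $n$ scans of the block are deterministic and stop at the same coordinate.

**Agreement costs correlation.** Let the players scan block $b$ with independent coins. Let $\mathcal E$ be the event that all stop at the same coordinate and that this coordinate is not heavy. By the preceding paragraph and (6),
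$$\Pr_\delta(\mathcal E)\ge1-O(\epsilon+1/\log L).$$
Under the product of the marginals, (5) gives $\Pr(\mathcal E)\le(4n/R)^{n-1}$. Data processing and (1) now yield
$$\mathbb I(\delta)\ge\big(1-O(\epsilon+1/\log L)\big)(n-1)\log\frac R{4n}-\log2.$$
This is at least $(n-1-O(\epsilon))\log L-O(\log\log L)$, as required. ∎

### A.4 The Upper Bounds

Both constructions use a standard selection argument (Browder, 1968).

**Lemma 7.** *Let $Z$ be a compact metric space, $\mathcal S\subseteq\mathcal G\times Z$ a closed set, and $Y$ a convex subset of a Euclidean space. Let $f(G,y,z)$ be continuous, and convex in $y$. Suppose that for every $G$ some $y\in Y$ satisfies $f(G,y,z)<0$ whenever $(G,z)\in\mathcal S$. Then such a $y$ can be chosen continuously in $G$.*

*Proof.* The games for which a fixed $y$ fails form the projection of a compact set. So the games for which it works form an open set. Take a finite subcover of $\mathcal G$ and average the corresponding points with a subordinate partition of unity. ∎

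We begin with two players. The order $1/\epsilon$ is due to Chen et al. (2026). We give a different construction, which is continuous.

**Lemma 8.** *For $n=2$ and $T=\lfloor1/\epsilon\rfloor+1$, there is an $\epsilon$-solver whose outputs are mixtures of $T$ product distributions. In particular, $\mathcal C_2(m,\epsilon)\le\log T$.*

*Proof.* We build mixed strategies $y^1,y^2,\dots$ of player 2, each continuous in $G$, with $y^1$ uniform. Say that $(\lambda,w,z)\in[0,1]\times\Delta([m])^2$ **survives stage $t$** if, for all $s\le t$ and all mixed strategies $x$ of player 1,
$$\lambda\big[u_1(w,y^s)-u_1(x,y^s)\big]+(1-\lambda)\big[u_2(x,z)-u_2(x,y^s)\big]\ge\epsilon. \tag{8}$$
This is a closed condition on the game and the triple.

If there are survivors, let $(\lambda^*,w^*,z^*)$ be one that minimizes $u_1(w^*,y^t)$. For any survivor $(\lambda,w,z)$, apply (8) to the starred triple with $x=w$ and $s=t$. The first bracket is nonpositive, so $u_2(w,z^*)-u_2(w,y^t)\ge\epsilon>1/T$. By Lemma 7, there is a continuous $y^{t+1}$ with
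$$u_2(w,y^{t+1})-u_2(w,y^t)>1/T\quad\text{for every survivor of stage }t.$$

Nothing survives stage $T$, since summing these inequalities would give a utility difference above $1$. Thus every convex combination of regrets is below $\epsilon$ at some profile $b\otimes y^s$, with $b\in[m]$ and $s\le T$. By the minimax theorem, some mixture of these profiles has all regrets below $\epsilon$. Lemma 7 selects its weights continuously. Grouping the terms by $s$ gives $T$ product distributions. ∎

**Lemma 9.** *For $n\ge2$ and $0<\epsilon\le1$, put $T_0=\lceil2n\log(2m)\rceil$ and $k=\lceil\log_2\log_2(2n/\epsilon)\rceil$. Then*
$$\mathcal C_n(m,\epsilon)\le(n-1)\log\big(T_0(k+1)^n\big)+2.$$

*Proof.* Let $\lambda_0=2^{-2^k}\le\epsilon/(2n)$. A **test** is a vector $\nu=(\lambda_iw_i)_{i\le n}$ with $\lambda_i\in[\lambda_0,1]$ and $w_i\in\Delta([m])$. Tests form a compact convex set. The profile $w=(w_1,\dots,w_n)$ of a test satisfies
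$$\langle\nu,r(w)\rangle=0. \tag{9}$$

We build a list of **centers** $y^t$, which are full-support strategy profiles depending continuously on $G$. A profile $x$ is **covered** if $D_{\rm KL}(x\|y^t)=\sum_iD_{\rm KL}(x_i\|y_i^t)<2$ for some center. A test **survives** if $\langle\nu,r(x)\rangle\ge\epsilon/2$ for every covered $x$.

Survival is a closed condition on $(G,\nu)$, and the survivors in each game form a convex set. By (9), a test whose own profile is covered does not survive. We will eliminate all survivors by bisection on the logarithms of the weights $\lambda_i$.

A **box of type $(k_1,\dots,k_n)$** is a set $\prod_i[l_i,\,2^{2^{k_i}}l_i]\subseteq[\lambda_0,1]^n$, where each $l_i$ depends continuously on $G$. We claim that $T_0\prod_i(k_i+1)$ additional centers eliminate, in every game, all survivors with $\lambda$ in the box. We use induction on $\sum_ik_i$.

*Base case.* Suppose all $k_i=0$. Put $\tilde\nu_i=\nu_i/l_i$, which has mass in $[1,2]$, and define
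$$H(\nu)=-\sum_{i,b}\tilde\nu_{i,b}\log\tilde\nu_{i,b}\ \in\ [-2n\log2,\ 2n\log m].$$
Suppose that in every game all survivors in the box have $H\le h$. In a game with such survivors, let $\nu^*$ maximize $H$ among them. The derivative of $H$ at $\nu^*$ towards any other survivor $\nu$ in the box is nonpositive. This forces the support of $\nu$ to lie in that of $\nu^*$, and gives
$$H(\nu^*)-H(\nu)\ \ge\ \sum_{i,b}\Big(\tilde\nu_{i,b}\log\frac{\tilde\nu_{i,b}}{\tilde\nu^*_{i,b}}-\tilde\nu_{i,b}+\tilde\nu^*_{i,b}\Big)\ \ge\ D_{\rm KL}(w\|w^*).$$
The last step uses that each $\tilde\nu_i$ has mass at least $1$.

So every survivor in the box with $H\ge h-1$ has $D_{\rm KL}(w\|w^*)\le1$. Mixing each $w_i^*$ with a little of the uniform strategy gives a full-support profile for which all these divergences are below $2$. By Lemma 7, such a profile can be chosen continuously. After adding it as a center, all survivors in the box have $H<h-1$. Starting from $h=2n\log m$, none remain after $T_0$ steps.

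*Inductive step.* Suppose $k_i\ge1$. Put $\rho=2^{2^{k_i-1}}$, so that the $i$-th side is $[l_i,\rho^2l_i]$. First clear the box whose $i$-th side is $[\rho l_i,2\rho l_i]$, which has type $0$ in that coordinate.

By convexity, the remaining survivors in the original box lie entirely below this interval or entirely above it. The games with a survivor below, and those with a survivor above, form disjoint closed sets. Choose a continuous $g:\mathcal G\to[0,1]$ equal to $0$ on the first set and $1$ on the second. All remaining survivors in the box have $\lambda_i\in[\rho^gl_i,\rho^{g+1}l_i]$, a side of type $k_i-1$. Clear that box too. The two calls use $(1+k_i)\,T_0\prod_{j\ne i}(k_j+1)$ centers, which proves the claim.

*Constructing the solver.* Apply the claim to $[\lambda_0,1]^n$. With $T=T_0(k+1)^n$ centers, no test survives.

Any probability vector $\nu^0$ on pairs $(i,b)$ becomes a test after adding total mass at most $n\lambda_0\le\epsilon/2$. Since regrets lie in $[-1,1]$, some covered $x$ has $\langle\nu^0,r(x)\rangle<\epsilon$. By compactness, finitely many covered profiles suffice for all $\nu^0$. The minimax theorem then gives a mixture of covered profiles with all regrets below $\epsilon$.

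Assign each of its components to a center that covers it. This gives a joint law $\pi$ of $(t,a)\in[T]\times[m]^n$. By convexity of KL divergence,
$$\sum_t\pi(t)\,D_{\rm KL}\big(\pi(\cdot\mid t)\,\|\,y^t\big)<2. \tag{10}$$
The left side of (10) and the regrets of the $a$-marginal are continuous in $(G,\pi)$ and convex in $\pi$. By Lemma 7, we can choose $\pi$ continuously, keeping (10) and all regrets below $\epsilon$.

Output the $a$-marginal of $\pi$. The total correlation of a distribution is at most its divergence from any product distribution. So (2) and (10) bound the correlation of the output by $2+(n-1)\log T$. ∎

We can now finish the proof of Theorem 1. If $n=2$ and $L=1/\epsilon$, the upper bound follows from Lemma 8. Otherwise $L=\log m$. The assumption $\epsilon\ge m^{-\log m}$ then gives $T_0=O(L)$ and $k=O(\log L)$, and Lemma 9 yields $(n-1)\log L+O(\log\log L)$. ∎

## B Proof of Theorem 2

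Let $N=\lfloor\log_2m/(n+2)\rfloor$, and assume $N\ge1$. For $x\in\Gamma$, let $\ell(x)$ be its first nonzero coordinate, with $\ell(0)=\infty$. Apply Proposition 3 with
$$s_j(\delta)=\sum_{i=1}^3\Pr_\delta\big(\ell(a_i)=j\big)-4/N.$$
Suppose the solver's output on the resulting game is a mixture of $T$ product distributions. Then so is $\delta$.

Some $j$ has $s_j(\delta)<0$. For this $j$ and each $i\le3$, property (c) gives
$$\Pr\big(\ell(a_i)=\infty\big)\le\Pr\big(\ell(a_i)>j\big)=\Pr\big(\ell(a_i)=j\big)<4/N.$$
Call a value **light** if it is $\infty$ or a coordinate that is not heavy. For $i\le3$, each light value of $\ell(a_i)$ has probability at most $4/N$. By (b), $\ell(a_i)$ is heavy with probability at most $2\epsilon$.

Let $\alpha_t$ be the mixture weights, and let $p_i^t$ be the law of $\ell(a_i)$ in component $t$. For light $l$ and $k\le3$, we have $\alpha_tp_k^t(l)\le4/N$. Hence, for distinct $i,k\le3$,
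$$\Pr\big(\ell(a_i)=\ell(a_k)\big)\le2\epsilon+\sum_t\sum_{l\text{ light}}p_i^t(l)\,\alpha_tp_k^t(l)\le2\epsilon+4T/N.$$
Let $h$ be the remaining player in $\{1,2,3\}$. Applying (a) to $h$ gives
$$\Pr\big(\ell(a_i+a_h)=\ell(a_k+a_h)\big)\le4\epsilon+4T/N.$$

The vectors $a_1+a_2$, $a_1+a_3$, and $a_2+a_3$ sum to zero. The smallest of their three values of $\ell$ is therefore attained at least twice. So the last event occurs for at least one choice of $h$, and $1\le12\epsilon+12T/N$. This gives $T\ge(1/12-\epsilon)N$. ∎
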